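\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{harris}{Harris' theorem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of Geometric Ergodicity for Gibbs Sampling in a
Bayesian Hierarchical General Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Jones gave conditions under which the block Gibbs sampler
for a Bayesian hierarchical general linear model is geometrically
ergodic. We give a short proof of their theorem. The drift function is
the squared length of the coefficient vector, and the drift condition
takes two inequalities: the conditional covariance is at most the prior
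covariance, and the mean of an inverse gamma variable is linear in its
scale. The error precision drops out of the calculation, and with it
the matrix estimates and the separate cases of earlier proofs. A
variation with a fractional exponent shows that the conditions of the
theorem can be removed altogether.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear models with random effects and conditionally conjugate priors
are a staple of Bayesian data analysis. We work with the version
studied by \citet{JJ}. The response $Y$ has length $N$, the fixed
effects $\beta$ have length $p$, the random effects $u$ have length
$k$, and $X$ and $Z$ are known design matrices. The model is
\begin{equation}\label{eq:model}
\begin{split}
Y\mid\beta,u,\lambda_R,\lambda_D
  &\sim \mathrm{N}_N\bigl(X\beta+Zu,\ \lambda_R^{-1}I_N\bigr),\\
\beta\mid u,\lambda_R,\lambda_D
  &\sim \sum_{i=1}^r\eta_i\,\mathrm{N}_p(b_i,B^{-1}),\qquad
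u\mid\lambda_R,\lambda_D\sim \mathrm{N}_k(0,\lambda_D^{-1}I_k),\\
\lambda_R&\sim\sum_{j=1}^s\phi_j\,\mathrm{Gamma}(r_{j1},r_{j2}),\qquad
\lambda_D\sim\sum_{l=1}^t\psi_l\,\mathrm{Gamma}(d_{l1},d_{l2}).
\end{split}
\end{equation}
Here $\lambda_R$ and $\lambda_D$ are independent, $\eta$, $\phi$ and
$\psi$ are probability vectors, $B$ is positive definite, and each
gamma distribution is specified by a positive shape and a positive
rate. Write $\xi=(u^T,\beta^T)^T$ and
$\lambda=(\lambda_R,\lambda_D)^T$.

Expectations under the posterior $\pi(\xi,\lambda\mid y)$ are usually
estimated by averaging along a Gibbs sampler that alternates between
$\xi$ and $\lambda$. Standard errors for these averages rest on a
central limit theorem (CLT), and the usual route to a CLT is geometric
ergodicity. The main theorem of \citet{JJ} establishes geometric
ergodicity under conditions on the design and the gamma shapes. Our
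purpose is to prove that theorem as simply as we can.

The one-way random effects model had been treated by \citet{HG} and
\citet{JH}. The closest later results are those of \citet{RH15} and
\citet{AH}. They remove the assumptions that $X^TZ=0$ and that $X$ has
full rank, for priors that are not mixtures, under conditions relating
the shapes to the rank of $Z$. Improper priors are considered by
\citet{RH12}, and heavy-tailed random effects and errors by
\citet{DHa,DHb}. \citet[Proposition~2]{AH} also quote the sufficient
condition that every shape, including that of $\lambda_R$, exceeds 1.
We have not seen the proof of that result, which does not contain the
theorem considered here.

The drift functions in these papers on the general model involve either
the residuals $y-X\beta-Zu$ or a negative power of $\lambda_R$. Much of
the work goes into those terms. They call for matrix inequalities
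involving $X$ and $Z$, for separate cases or a splitting along the null
space of $Z$, and for a condition on the prior of $\lambda_R$. Our
observation is that no such term is needed. Whatever the value of
$\lambda_R$, the data can only reduce the covariance of a normal prior.
So $\|\xi\|^2$ is a drift function, and no moment of $\lambda_R$ has to
be computed. The only result about Markov chains that the proof imports
is Harris' theorem.

Section~\ref{sec:gibbs} describes the samplers. Section~\ref{sec:geo}
contains the whole proof of the theorem of Johnson and Jones
(Theorem~\ref{thm:main}) and states an extension to all designs and
hyperparameters (Theorem~\ref{thm:all}). Section~\ref{sec:clt} records
the resulting CLT. The appendix is used only for the extension.

\section{The Gibbs Samplers}\label{sec:gibbs}

Put $W=(Z\ \ X)$, so that $W\xi=X\beta+Zu$, and suppress the dependence
on $y$. Applying conjugacy to each component of the prior gives the
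full conditionals. The first is
\begin{equation}\label{eq:lam}
f(\lambda\mid\xi)=\sum_{j,l}w_{jl}(\xi)\,
f_{1j}(\lambda_R\mid\xi)\,f_{2l}(\lambda_D\mid\xi),
\end{equation}
where $f_{1j}$ and $f_{2l}$ are the densities of
\[
\mathrm{Gamma}\Bigl(r_{j1}+\frac N2,\ r_{j2}+\frac{\|y-W\xi\|^2}{2}\Bigr)
\quad\text{and}\quad
\mathrm{Gamma}\Bigl(d_{l1}+\frac k2,\ d_{l2}+\frac{\|u\|^2}{2}\Bigr).
\]
The second, $f(\xi\mid\lambda)$, is the density of
$\sum_i w_i(\lambda)\,\mathrm{N}_{k+p}(m_i(\lambda),\Sigma_\lambda^{-1})$,
where
\begin{equation}\label{eq:xi}
\Sigma_\lambda=\lambda_RW^TW+\diag(\lambda_DI_k,B),\qquad
m_i(\lambda)=\Sigma_\lambda^{-1}
\left[\lambda_RW^Ty+\begin{pmatrix}0\\ Bb_i\end{pmatrix}\right].
\end{equation}

The weights $w_{jl}(\xi)$ and $w_i(\lambda)$ are the conditional
posterior probabilities of the components. \citet{JJ} write the prior
weights $\phi_j\psi_l$ and $\eta_i$ in their place. The two choices
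agree when $r=s=t=1$, but not in general. To cover both, we allow the
weights to be \emph{any} probability vectors depending measurably on
the conditioning variable.

The sampler $\Phi_1$ draws $\xi$ and then $\lambda$, while $\Phi_2$
draws $\lambda$ and then $\xi$. Their transition densities from
$(\xi',\lambda')$ are $f(\xi\mid\lambda')f(\lambda\mid\xi)$ and
$f(\lambda\mid\xi')f(\xi\mid\lambda)$, respectively. The marginal chain
$\Phi_\xi$ has transition density
\[
k_\xi(\xi\mid\xi')=\int_{\mathbb{R}_+^2}
f(\xi\mid\lambda)\,f(\lambda\mid\xi')\,d\lambda .
\]

\section{Geometric Ergodicity}\label{sec:geo}

\subsection{Reduction to a Drift Condition}

A Markov chain with kernel $P$ is \textit{geometrically ergodic} if
there are a probability measure $\Pi$, a constant $\rho<1$ and a finite
function $C$ such that
$\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C(x)\rho^n$ for every $x$ and
$n$. The limit $\Pi$ is then the unique invariant distribution. In
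particular, when the posterior weights are used, the limit for $\Phi_1$
and $\Phi_2$ is the posterior.

We use the standard drift and minorization criterion in the form given
by \citet[Theorem~1.2]{HM}, which needs no separate check of
irreducibility or aperiodicity.

\begin{harris}
Let $P$ be a Markov kernel and $V$ a measurable function with values in
$[0,\infty)$. Suppose that $PV\le\gamma V+L$ for some $\gamma\in(0,1)$
and $L<\infty$. Suppose also that there are $R>2L/(1-\gamma)$,
$\epsilon\in(0,1)$ and a probability measure $\nu$ such that
$P(x,\cdot)\ge\epsilon\nu$ whenever $V(x)\le R$. Then $P$ has a unique
invariant distribution $\Pi$, and there are $C<\infty$ and
$\rho\in(0,1)$ such that
$\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C(1+V(x))\rho^n$ for all $x$ and
$n$.
\end{harris}

The next proposition is routine. Its second half is the de-initializing
argument of \citet{RR}.

\begin{proposition}\label{prop:reduce}
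Let $V(\xi)=\|\xi\|^a$ with $a>0$. Suppose that, for some
$\gamma\in(0,1)$ and $L<\infty$, one step of $\Phi_\xi$ satisfies
\begin{equation}\label{eq:drift}
\E[V(\xi)\mid\xi']\le\gamma V(\xi')+L
\qquad\text{for all }\xi'\in\mathbb{R}^{k+p}.
\end{equation}
Then $\Phi_\xi$, $\Phi_1$ and $\Phi_2$ are geometrically ergodic.
\end{proposition}

\begin{proof}
Fix $R>2L/(1-\gamma)$. The finitely many products $f_{1j}f_{2l}$ in
\eqref{eq:lam} are positive and jointly continuous, so they all exceed
some $\epsilon\in(0,1)$ on the compact set $\{V\le R\}\times[1,2]^2$.
Hence
\[
k_\xi(\xi\mid\xi')\ge\epsilon\int_{[1,2]^2}f(\xi\mid\lambda)\,d\lambda
\qquad\text{whenever }V(\xi')\le R .
\]
The integral is a probability density in $\xi$, so Harris' theorem
applies to $\Phi_\xi$.

The $n$th state of either sampler is obtained by running $\Phi_\xi$ for
$n-1$ steps and then applying a fixed Markov kernel, which cannot
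increase total variation distance. For $\Phi_2$ the run starts at
$\xi_0$ and the kernel draws $(\xi_n,\lambda_n)$ given $\xi_{n-1}$. For
$\Phi_1$ it starts at $\xi_1\sim f(\cdot\mid\lambda_0)$ and the kernel
appends $\lambda_n$ to $\xi_n$. The distances to the limits are
therefore at most $C(1+V(\xi_0))\rho^{n-1}$ and
$C(1+\E[V(\xi_1)\mid\lambda_0])\rho^{n-1}$. The last expectation is a
moment of a finite normal mixture, so it is finite.
\end{proof}

\subsection{Drift for $\Phi_\xi$}

Write $\preceq$ for the positive semidefinite order. Since
$\lambda_RW^TW\succeq0$ and inversion reverses this order,
\eqref{eq:xi} gives
\begin{equation}\label{eq:cov}
\Sigma_\lambda^{-1}\preceq\diag(\lambda_D^{-1}I_k,\ B^{-1}).
\end{equation}

\begin{proposition}\label{prop:drift}
Suppose that $\|m_i(\lambda)\|\le M<\infty$ for all $i$ and $\lambda$,
and that $d_{l1}>1$ for all $l$. Then \eqref{eq:drift} holds for
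$V(\xi)=\|\xi\|^2$, with
\[
\gamma=\max_l\frac{k}{2d_{l1}+k-2}<1
\qquad\text{and}\qquad
L=M^2+\tr(B^{-1})+2\gamma\max_l d_{l2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:cov},
\[
\E\bigl[\|\xi\|^2\mid\lambda\bigr]
\le M^2+\tr(\Sigma_\lambda^{-1})
\le M^2+\tr(B^{-1})+\frac{k}{\lambda_D}.
\]
By \eqref{eq:lam} and the formula for the mean of an inverse gamma
variable,
\[
\E\Bigl[\frac{k}{\lambda_D}\Bigm|\xi'\Bigr]
\le\max_l\frac{k\,(2d_{l2}+\|u'\|^2)}{2d_{l1}+k-2}
\le\gamma\|\xi'\|^2+2\gamma\max_l d_{l2}.
\]
Average the first display over $\lambda$ given $\xi'$ and insert the
second.
\end{proof}

We can now prove the theorem of \citet[Theorem~3.1]{JJ}. Its hypotheses
are their standing assumptions together with those of their
Proposition~3.2, with the sums there evaluated as
traces.\footnote{Numbering follows the arXiv version. The statement
printed there points to their Proposition~3.1, which postulates a drift
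condition; the text leading up to it supplies that condition through
their Proposition~3.2. Theorem~\ref{thm:all} below has no hypotheses
beyond the model, so it covers either reading.} Let $m_i^u$ and
$m_i^\beta$ be the two blocks of $m_i$, and put
\[
G_i(\lambda)=\|y-Xm_i^\beta(\lambda)-Zm_i^u(\lambda)\|^2
+\|m_i^u(\lambda)\|^2 .
\]

\begin{theorem}\label{thm:main}
Let $X$ have full column rank, let $X^TZ=0$, and let each $G_i$ be
bounded on $\mathbb{R}_+^2$. Suppose that one of the following holds.
\begin{enumerate}
\item $Z^TZ$ is nonsingular and, for all $j$ and $l$, $d_{l1}>1$ and
$r_{j1}>(k-N+2)/2$.
\item For all $j$ and $l$, $d_{l1}>1+\tr(Z^TZ)/2$ and
$r_{j1}>(p/4-N+2)/2$.
\end{enumerate}
Then $\Phi_\xi$, $\Phi_1$ and $\Phi_2$ are geometrically ergodic.
\end{theorem}

\begin{proof}
Either condition gives $d_{l1}>1$. Since $G_i$ is bounded, so are
$m_i^u$ and $Xm_i^\beta$, and hence so is $m_i^\beta$, because $X$ has
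full column rank. Apply Propositions~\ref{prop:drift}
and~\ref{prop:reduce}.
\end{proof}

The ingredients are familiar. The estimate for the $u$ block is the one
in \citet[Lemma~A.5]{JJ}. Bounds like \eqref{eq:cov} are also used to
prove uniform ergodicity for regression models without random effects
(\citealp{CH}; \citealp[Proposition~1]{DHb}). The saving comes from
pairing $\|u\|^2$ with $\|\beta\|^2$ instead of with the residual sum
of squares. It costs nothing in the drift rate: our $\gamma$ is
$\max_l\delta_{l2}$ in the notation of \citet{JJ}, which is no larger
than their rate in either case.

\subsection{Removing the Conditions}

The proof above used neither $X^TZ=0$ nor the conditions on $r_{j1}$.
The other hypotheses can be dropped too. The means $m_i$ are always
bounded, and small shapes $d_{l1}$ are handled by lowering the exponent
in $V$.

\begin{theorem}\label{thm:all}
For all $X$, $Z$ and $y$, and all hyperparameters in \eqref{eq:model},
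the chains $\Phi_\xi$, $\Phi_1$ and $\Phi_2$ are geometrically ergodic.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

For example, suppose that $r=s=t=1$ and that $Z$ has rank $N$, as is
common when random effects outnumber observations. The explicit
conditions of \citet{RH15}, \citet[Corollary~1]{AH} and \citet{DHa}
then require $r_{11}>1$. Theorem~\ref{thm:all} also allows the popular
$\mathrm{Gamma}(0.001,0.001)$ priors.

\section{Interval Estimation}\label{sec:clt}

Run $\Phi_1$ or $\Phi_2$ with the posterior weights, and let $\bar g_n$
be the average of a function $g$ over the first $n$ states. The chain
converges in total variation from every starting point, so it is Harris
ergodic. By \citet[Theorem~2]{CG}, a Harris ergodic, geometrically
ergodic chain obeys a CLT for every $g$ with
$\E_\pi|g|^{2+\delta}<\infty$ for some $\delta>0$. For such $g$ and any
initial distribution,
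\[
\sqrt n\,(\bar g_n-\E_\pi g)\stackrel{d}{\to}\mathrm{N}(0,\sigma_g^2)
\qquad\text{for some }\sigma_g^2\in[0,\infty).
\]
Thus the CLT behind the interval estimates of \citet[Section~4]{JJ}
holds throughout the model \eqref{eq:model}.

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:all}}\label{app:all}

\subsection{The Conditional Means}

The following lemma is known; see \citet[Lemma~3]{AH} and
\citet[Lemma~4]{DHb}. As in the latter, we write $m_i$ as a weighted
least squares solution. The determinant argument that bounds such a
solution is classical; see \citet{BT}.

\begin{lemma}\label{lem:mean}
There is $M<\infty$ such that $\|m_i(\lambda)\|\le M$ for all $i$ and
$\lambda$.
\end{lemma}

\begin{proof}
Fix $i$ and set
\[
A=\begin{pmatrix}Z&X\\ I_k&0\\ 0&B^{1/2}\end{pmatrix},\qquad
c=\begin{pmatrix}y\\ 0\\ B^{1/2}b_i\end{pmatrix},\qquad
D=\diag(\lambda_RI_N,\lambda_DI_k,I_p).
\]
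Then \eqref{eq:xi} reads $\Sigma_\lambda=A^TDA$ and
$A^TDA\,m_i=A^TDc$. Let $A^{(h)}$ be $A$ with column $h$ replaced by
$c$. By Cramer's rule and the Cauchy--Binet formula, coordinate $h$ of
$m_i$ equals
\[
\frac{\det(A^TDA^{(h)})}{\det(A^TDA)}
=\frac{\sum_S D_S\det(A_S)\det(A^{(h)}_S)}{\sum_S D_S\det(A_S)^2}.
\]
Here $S$ runs over the sets of $k+p$ rows, $A_S$ and $A_S^{(h)}$ are
the corresponding square submatrices, and
$D_S=\prod_{e\in S}D_{ee}>0$. Sets with $\det(A_S)=0$ contribute to
neither sum. So the coordinate is a weighted average of the finitely
many numbers $\det(A_S^{(h)})/\det(A_S)$ with $\det(A_S)\ne0$, and none
of these depends on $\lambda$.
\end{proof}

\subsection{Drift with a Fractional Exponent}

Fractional powers were used in drift functions for linear mixed models
by \citet{RH12}. Gamma function ratios like the one below appear there
and, for latent scale variables, in \citet{ABJSW} and \citet{DHa,DHb}.

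\begin{lemma}\label{lem:frac}
Let $a=\min\{1,d_{11},\dots,d_{t1}\}$. Then \eqref{eq:drift} holds for
$V(\xi)=\|\xi\|^a$, with some $L<\infty$ and
\[
\gamma=\frac{\Gamma(k/2+a/2)^2}{\Gamma(k/2)\,\Gamma(k/2+a)}<1 .
\]
\end{lemma}

\begin{proof}
Strict log-convexity of $\Gamma$ gives $\gamma<1$. Since $a\le1$,
Lemma~\ref{lem:mean} gives
\[
\|\xi\|^a\le M^a+\|\beta-m_i^\beta\|^a+\|u-m_i^u\|^a .
\]
Let $\xi\sim\mathrm{N}_{k+p}(m_i,\Sigma_\lambda^{-1})$. By
\eqref{eq:cov} and Jensen's inequality, the middle term has mean at
most $(\tr B^{-1})^{a/2}$. Also by \eqref{eq:cov}, the eigenvalues of
the covariance matrix of $u$ are at most $1/\lambda_D$, so
$\|u-m_i^u\|^2$ is stochastically at most $\chi^2_k/\lambda_D$. These
bounds hold for every $i$, and therefore
\begin{equation}\label{eq:step1}
\E\bigl[\|\xi\|^a\mid\lambda\bigr]\le M^a+(\tr B^{-1})^{a/2}
+\frac{\Gamma(k/2+a/2)}{\Gamma(k/2)}
\Bigl(\frac{2}{\lambda_D}\Bigr)^{a/2}.
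\end{equation}
Lowering the shape of $f_{2l}$ from $k/2+d_{l1}$ to $k/2+a$ makes
$\lambda_D$ stochastically smaller. With $\bar d=\max_l d_{l2}$, it
follows that
\begin{equation}\label{eq:step2}
\E\Bigl[\Bigl(\frac{2}{\lambda_D}\Bigr)^{a/2}\Bigm|\xi'\Bigr]
\le\frac{\Gamma(k/2+a/2)}{\Gamma(k/2+a)}
\bigl(2\bar d+\|u'\|^2\bigr)^{a/2}.
\end{equation}
Finally, $(2\bar d+\|u'\|^2)^{a/2}\le(2\bar d)^{a/2}+\|\xi'\|^a$. So
\eqref{eq:step1} and \eqref{eq:step2} give \eqref{eq:drift} with
$L=M^a+(\tr B^{-1})^{a/2}+\gamma(2\bar d)^{a/2}$.
\end{proof}

Theorem~\ref{thm:all} follows from Lemma~\ref{lem:frac} and
Proposition~\ref{prop:reduce}.

\end{document}
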